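# Deformation Stable Group Invariants: Similarities or Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Scattering operators combine stability to deformations with invariance to translations and to compact groups of matrices. We determine the subgroups $G$ of $GL(\mathbb{R}^d)$, $d\ge 2$, for which a representation of any kind can do so without losing the geometry of signals. Stability is required uniformly on bounded subsets of $\mathbf{L}^2(\mathbb{R}^d)$. If $G$ is closed and conjugate to a group of similarities, then there is a stable, locally invariant representation which determines signals up to $G$ and translations. If $G$ is not conjugate to such a group, for example if it contains one shear, then every stable invariant depends only on the histogram of the signal.

Approximate invariance obeys a sharp law. For representations with deformation constant $K\ge1$ and sensitivity $\eta\le 1/2$ to volume preserving linear maps, the largest relative distance between an image of $N^d$ pixels and a permutation of its pixels is of order $\min(1,\eta\log(KN/\eta))$. The reduction to histograms also holds for stationary ergodic processes, if stability includes deformations that depend on the process.

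## 1 Introduction

A representation $\Phi$ used for classification should remove the variability which does not affect the class of a signal, and keep the rest. Some of this variability comes from a group of transformations, and some from small deformations $D_\tau f(x)=f(x-\tau(x))$. Mallat [13] expressed the control of deformations as a Lipschitz condition. We say that $\Phi$ is *$K$-stable* if

$$\|\Phi(f)-\Phi(h)\|\le\|f-h\| \tag{1}$$

for all $f,h\in\mathbf{L}^2(\mathbb{R}^d)$, and if

$$\|\Phi(D_\tau f)-\Phi(f)\|\le K\,\|f\|\,|\nabla\tau|_\infty \tag{2}$$

for all smooth $\tau$ with $|\nabla\tau|_\infty=\sup_x|\nabla\tau(x)|\le1/2$. Such a representation is translation invariant. Scattering operators of finite depth satisfy (2) up to a logarithmic factor and to terms which involve the amplitude and the Hessian of $\tau$. The combined scattering of [13] is in addition locally invariant to a compact group $G$: to first order, it only responds to the component of $\nabla\tau$ orthogonal to the Lie algebra of $G$.

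Compactness enters this construction through an integration over $G$, and one may hope that another construction would avoid it. The groups met in applications are often non-compact. Zooming dilates an image, a change of viewpoint is locally affine, and a change of velocity shears a video in space-time. Invariants have been designed for rotations and scalings [20], and for affine maps [12, 16]. Deformation stability has been proved for convolutional kernel networks which are invariant to rigid motions [3].

The negative results that we know are of two kinds. Some concern a given architecture, such as wavelet scattering under rough deformations [17], or wave packet scattering with narrow frequency channels [8]. Others assume invariance or covariance to all diffeomorphisms [5, 19, 22]. They do not say which groups of matrices are compatible with stability.

We answer this question for all representations, in dimension $d\ge2$. Matrices act by the unitary operators $L_\beta f(x)=|\det\beta|^{1/2}f(\beta x)$, and $\Phi$ is *invariant to $G$* if

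$$\Phi(L_\beta f)=\Phi(f)\quad\text{for all }\beta\in G,\ f\in\mathbf{L}^2(\mathbb{R}^d). \tag{3}$$

A *similarity* is a positive multiple of an orthogonal matrix. There are only two cases.

- If $G$ is conjugate to a group of similarities, then a stable invariant can determine $f$ up to translations and the closure of $G$.
- Otherwise, every stable invariant is a function of the histogram of $f$. It cannot distinguish a photograph from a shuffle of its pixels.

Invariance to a single shear, or to a single stretching of one axis by one percent, places us in the second case.

The mechanism is the following. Suppose that $\Phi$ is invariant to matrices which compress the first axis and stretch the others. A large non-linear shear of $f$ along this axis is a small deformation of the compressed signal. Stability then forces exact invariance to this shear, and a few shears are enough to put the pixels of an image in any order. The first step carries over to diffeomorphisms an argument of Mautner [15] from the theory of unitary representations, further developed in [9, 7, 2].

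Section 2 proves the reduction to histograms. It only needs continuity in (1), and a modulus of continuity in (2) which is uniform on balls of $\mathbf{L}^2(\mathbb{R}^d)$. It also shows that stable covariant operators are pointwise, and extends the classification to groups of diffeomorphisms which contain the translations and a dilation. Section 3 treats similarity groups, for which local invariance is obtained without logarithmic or Hessian terms.

Section 4 replaces exact invariance by a sensitivity $\eta$ to volume preserving linear maps. The best relative separation between an image of $N^d$ pixels and a permutation of its pixels is then of order

$$\min\big(1,\ \eta\log(KN/\eta)\big). \tag{4}$$

Keeping a fixed separation thus requires $KN$ to grow exponentially in $1/\eta$. Section 5 proves the reduction to histograms for stationary processes, under a stability assumption which allows the deformation to depend on the process.

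## 2 Invariance and Histograms

Section 2.1 introduces a weak form of stability. Section 2.2 proves that it already reduces invariants to histograms. Section 2.3 draws consequences for covariant operators and non-linear groups.

### 2.1 Weak Stability

Throughout the paper $d\ge2$ and signals are real valued. We write $|\beta|$ for the operator norm of a matrix, $\kappa(\beta)=|\beta|\,|\beta^{-1}|$ for its condition number, and $SL(\mathbb{R}^d)$ for the matrices of determinant $1$. We set $\|\tau\|_{C^m}=\sum_{k=0}^m|\nabla^k\tau|_\infty$.

A diffeomorphism $\sigma$ defines a unitary operator $V_\sigma f=|\det\nabla\sigma|^{1/2}f\circ\sigma$, and $L_\beta=V_\beta$. The normalization is needed in (3). Without it, a continuous $\Phi$ invariant to a matrix with $|\det\beta|>1$ would be constant, because $f\circ\beta^n$ tends to $0$.

A subgroup $G$ of $GL(\mathbb{R}^d)$ has *bounded distortion* if $\sup_{\beta\in G}\kappa(\beta)<\infty$. The matrices $\beta/|\det\beta|^{1/d}$ then form a relatively compact group, which preserves an inner product. Hence $G$ has bounded distortion if and only if it is conjugate to a group of similarities.

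Two signals have the *same histogram* if $\{f\in A\}$ and $\{h\in A\}$ have equal measure for every Borel set $A\subset\mathbb{R}\setminus\{0\}$.

**Definition 1** *Let $\Phi$ be a continuous map from $\mathbf{L}^2(\mathbb{R}^d)$ to a metric space. For an operator $U$ and $\rho>0$, let*

$$\ell_\rho(U)=\sup_{\|f\|\le\rho}\operatorname{dist}\big(\Phi(Uf),\Phi(f)\big). \tag{5}$$

*We say that $\Phi$ is weakly stable if there is $m\ge1$ such that, for every $\rho$,*

$$\ell_\rho(L_\beta)\to0\quad\text{as }\beta\to\mathbf{1}\text{ in }SL(\mathbb{R}^d), \tag{6}$$

$$\ell_\rho(D_\tau)\to0\quad\text{as }\|\tau\|_{C^m}\to0,\text{ with }\tau\text{ smooth}. \tag{7}$$

A $K$-stable representation is weakly stable, since one may take $\tau(x)=(\mathbf{1}-\beta)x$ in (2). Condition (7) also follows from the finite depth scattering bounds of [13], with their logarithmic and Hessian terms.

### 2.2 Shears and Rearrangements

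The following theorem makes no assumption on the way $\Phi$ is computed.

**Theorem 1** *Let $G$ be a subgroup of $GL(\mathbb{R}^d)$ of unbounded distortion. If $\Phi$ is weakly stable and invariant to $G$, then $\Phi(f)=\Phi(h)$ whenever $f$ and $h$ have the same histogram. Condition (6) is not needed if $G$ contains the positive diagonal matrices of determinant $1$.*

*Proof:* Unitary operators preserve balls, so they satisfy

$$\ell_\rho(UU')\le\ell_\rho(U)+\ell_\rho(U')\quad\text{and}\quad\ell_\rho(U^{-1})=\ell_\rho(U). \tag{8}$$

The first step is a classical property of $SL(\mathbb{R}^d)$, in the line of [15, 9, 7, 2]. Appendix A gives a proof.

**Lemma 1** *Let $\ell:GL(\mathbb{R}^d)\to[0,\infty]$ satisfy $\ell(\beta\beta')\le\ell(\beta)+\ell(\beta')$ and $\ell(\beta^{-1})=\ell(\beta)$. Suppose that $\ell(\beta)\to0$ as $\beta\to\mathbf{1}$ in $SL(\mathbb{R}^d)$. If $\ell$ vanishes on a subgroup of unbounded distortion, then it vanishes on $SL(\mathbb{R}^d)$.*

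Applied to $\ell(\beta)=\ell_\rho(L_\beta)$ for each $\rho$, the lemma shows that $\Phi$ is invariant to $SL(\mathbb{R}^d)$. From now on we only use (7) and the invariance to positive diagonal matrices of determinant $1$.

Let $(e_i)$ be the canonical basis, and let $x^{(i)}\in\mathbb{R}^{d-1}$ be the vector $x$ without its $i$-th coordinate. A *shear* along $e_i$ is a measure preserving map

$$\sigma(x)=x-\varphi(x^{(i)})\,e_i. \tag{9}$$

Let $a_t$ be the diagonal matrix whose $i$-th entry is $t^{1-d}$ and whose other entries are $t$. It has determinant $1$, and a direct computation gives

$$f\circ\sigma=L_{a_t}D_{\tau_t}L_{a_t}^{-1}f\quad\text{with}\quad\tau_t(y)=t^{1-d}\,\varphi(y^{(i)}/t)\,e_i. \tag{10}$$

If $\varphi$ and all its derivatives are bounded, then $\|\tau_t\|_{C^m}\to0$ as $t\to\infty$. By (8) and (10), $\ell_\rho(V_\sigma)\le\ell_\rho(D_{\tau_t})$, which tends to $0$. Hence $\Phi(f\circ\sigma)=\Phi(f)$ for all $f$.

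We call $\sigma$ a *step shear* if $\varphi$ is bounded and constant on the cells of a regular grid. Let $\sigma_\delta$ be the shear obtained by convolving $\varphi$ with a smooth mollifier supported in the ball of radius $\delta$. Let $B_\delta$ be the set of $x$ such that $x^{(i)}$ is within distance $\delta$ of a cell boundary. The two shears preserve $B_\delta$ and agree outside it, so

$$\|f\circ\sigma_\delta-f\circ\sigma\|\le2\,\|f\,\mathbf{1}_{B_\delta}\|. \tag{11}$$

The right side tends to $0$ with $\delta$. Since $\Phi$ is continuous, it is invariant to step shears.

The next lemma, proved in Appendix B, routes pixels along rows and columns.

**Lemma 2** *For any permutation $\pi$ of the $N^d$ unit cubes of $[0,N)^d$, there is a product of $d+3$ step shears which translates each of these cubes $Q$ onto $\pi(Q)$. Their functions $\varphi$ are constant on unit cells and take integer values, with $|\varphi|\le N^d$.*

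After rescaling and translating the grid, it follows that $\Phi(f)=\Phi(h)$ if $f$ is a compactly supported step function on a regular grid and $h$ is obtained by permuting finitely many cubes.

Now let $f$ and $h$ have the same histogram. Choose finitely valued Borel functions $q_n$ which vanish near $0$, with $|q_n(u)|\le|u|$ and $q_n(u)\to u$. Then $q_n\circ f\to f$ and $q_n\circ h\to h$ in $\mathbf{L}^2(\mathbb{R}^d)$. Each non-zero value is taken by $q_n\circ f$ and by $q_n\circ h$ on sets of the same finite measure. For each of the two functions, approximate these level sets by disjoint finite unions of cubes of a common fine grid. After discarding the excess cubes, corresponding unions have the same number of cubes. Thus $f$ and $h$ are limits of step functions which are permutations of one another, and the continuity of $\Phi$ gives $\Phi(f)=\Phi(h)$. $\square$

For $G\subset SL(\mathbb{R}^d)$, the histogram is exactly what remains. Indeed, consider

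$$H_u^\pm(f)=u^{-1/2}\sup_{|E|\le u}\int_E\max(\pm f,0).$$

These functionals are invariant and satisfy (1). The supremum is concave in $u$, so $D_\tau$ multiplies $H_u^\pm$ by a factor $1+O(|\nabla\tau|_\infty)$, which gives (2). Their values for rational $u>0$ determine the histogram.

Uniformity in $f$ is an essential hypothesis, because the proof applies stability to elongated signals. The published version [14] of [13] lets the Lipschitz constant depend on a compact set containing the support of $f$. Theorem 1 remains true with this weaker requirement if $G$ contains all positive diagonal matrices, and in particular for affine invariance. To see it, replace $a_t$ in (10) by the matrix which divides the $i$-th coordinate by $t$ and fixes the others. Then $\tau_t(y)=t^{-1}\varphi(y^{(i)})e_i$, and a compactly supported signal stays in a fixed cube. Shear invariance follows for such signals, and then for all signals by continuity. For other groups we make no claim when constants depend on the support.

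### 2.3 Covariant Operators and Non-Linear Groups

The inner layers of a network are usually covariant rather than invariant. Contractive operators which commute with all diffeomorphisms are known to be pointwise [5, 19]. The next corollary reaches a similar conclusion from exact commutation with a single shear and approximate commutation with small deformations.

**Corollary 1** *Let $M$ be a continuous map from $\mathbf{L}^2(\mathbb{R}^d)$ to itself, which commutes with $L_\beta$ for all $\beta$ in a group of unbounded distortion. Suppose that (6) and (7) hold for $\ell_\rho(U)=\sup_{\|f\|\le\rho}\|M(Uf)-UM(f)\|$. Then for each $f$ there is a Borel function $r_f$ such that $Mf(x)=r_f(f(x))$ almost everywhere.*

*Proof:* This $\ell_\rho$ also satisfies (8), so the proof of Theorem 1 shows that $M$ commutes with step shears. Let $f$ be a compactly supported step function on a grid. By Lemma 2, $Mf$ is unchanged by exchanging two cubes, of any dyadic subdivision of the grid, on which $f$ has the same value. Hence $Mf$ is constant on each level set of $f$, and it vanishes where $f$ does.

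Approximating level sets by unions of cubes extends this property to all finitely valued $f\in\mathbf{L}^2(\mathbb{R}^d)$. For general $f$, each $M(q_n\circ f)$ is therefore a Borel function of $f$, and so is their limit $Mf$. $\square$

When translations and a dilation are present, non-linear groups bring no new case.

**Corollary 2** *Let $\Gamma$ be a group of $C^1$ diffeomorphisms of $\mathbb{R}^d$ which contains all translations and a dilation $x\mapsto sx$ with $s>1$. Suppose that a weakly stable $\Phi$ is invariant to $V_\gamma$ for all $\gamma\in\Gamma$, and separates two signals having the same histogram. Then, after a linear change of coordinates, every $\gamma\in\Gamma$ is a similarity followed by a translation.*

*Proof:* For $\gamma\in\Gamma$ and $x\in\mathbb{R}^d$, the maps $\gamma_k(y)=s^k\big(\gamma(x+s^{-k}y)-\gamma(x)\big)$ belong to $\Gamma$. They converge locally in $C^1$ to the linear map $\nabla\gamma(x)$. For continuous compactly supported $f$, $V_{\gamma_k}f$ converges pointwise to $L_{\nabla\gamma(x)}f$ with constant norm, and hence in $\mathbf{L}^2(\mathbb{R}^d)$.

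It follows that $\Phi$ is invariant to the group generated by all the matrices $\nabla\gamma(x)$. By Theorem 1, this group has bounded distortion. In suitable coordinates every $\gamma$ is thus conformal. A conformal $C^1$ diffeomorphism of $\mathbb{R}^d$ is affine, by complex analysis if $d=2$ and by Liouville's theorem if $d\ge3$ [10]. $\square$

## 3 Similarity Invariance

We now prove that bounded distortion is sufficient. The representation takes maxima of correlations with transformed templates, as in [1, 6]. The additional point is that a Korn inequality makes these maxima locally invariant.

Let $G$ be a closed subgroup of $GL(\mathbb{R}^d)$ with Lie algebra $\mathcal{G}$, and let $\Gamma$ be the group of maps $x\mapsto\beta x+c$ with $\beta\in G$ and $c\in\mathbb{R}^d$. As in [13], $\overline{\nabla\tau}^\perp$ is the component of $\nabla\tau$ orthogonal to $\mathcal{G}$, which we measure in Frobenius norm.

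**Theorem 2** *If $G$ is closed and has bounded distortion, then there exist $C$ and a $C$-stable map $\Phi:\mathbf{L}^2(\mathbb{R}^d)\to\mathbf{l}^2$ with the following properties. It preserves norms, and $\Phi(f)=\Phi(h)$ if and only if $h=V_\gamma f$ for some $\gamma\in\Gamma$. Moreover, if $\sigma(x)=x-\tau(x)$ with $\tau$ smooth and $|\nabla\tau|_\infty\le1/2$, then*

$$\|\Phi(V_\sigma f)-\Phi(f)\|\le C\,\|f\|\,\Big(|\overline{\nabla\tau}^\perp|_\infty+|\nabla\tau|_\infty^2\Big). \tag{12}$$

*Proof:* The estimates (2) and (12) are trivial when $|\nabla\tau|_\infty$ is bounded below, so a linear change of coordinates only modifies $C$. We may thus suppose that $G$ consists of similarities. For $\|\psi\|=1$, let

$$M_\psi(f)=\sup_{\gamma\in\Gamma}\langle f,V_\gamma\psi\rangle. \tag{13}$$

This functional is invariant to $\Gamma$, positively homogeneous and $1$-Lipschitz. Appendix C proves the following lemma.

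**Lemma 3** *If $G$ is a closed group of similarities and $\psi$ is smooth with compact support, then there is $C_\psi$ such that for $|\nabla\tau|_\infty\le1/2$*

$$|M_\psi(V_\sigma f)-M_\psi(f)|\le C_\psi\,\|f\|\,\Big(|\overline{\nabla\tau}^\perp|_\infty+|\nabla\tau|_\infty^2\Big). \tag{14}$$

Let $(\psi_n)$ be a sequence of smooth compactly supported functions which is dense in the unit sphere. Choose $c_n>0$ with $\sum c_n^2\le1/4$ and $\sum c_n^2C_{\psi_n}^2\le1$. Define

$$\Phi_0(f)=\big(c_nM_{\psi_n}(f)\big)_n\quad\text{and}\quad\Phi(f)=\Big(\Phi_0(f),\ \sqrt{\|f\|^2-\|\Phi_0(f)\|^2}\Big).$$

Then $\Phi$ preserves norms. The function $y\mapsto(1-\|y\|^2)^{1/2}$ is $3^{-1/2}$-Lipschitz for $\|y\|\le1/2$. So if $\|f\|=\|h\|$,

$$\|\Phi(f)-\Phi(h)\|\le2\,\|\Phi_0(f)-\Phi_0(h)\|\le\|f-h\|.$$

The first inequality and (14) give (12). The second shows that $\langle\Phi(f),\Phi(h)\rangle\ge\langle f,h\rangle$ on the unit sphere. By homogeneity this holds everywhere, which gives (1). Since $\|D_\tau f-V_\sigma f\|\le C|\nabla\tau|_\infty\|f\|$, (1) and (12) imply (2).

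Suppose that $\Phi(f)=\Phi(h)$ with $f\ne0$. Then $\|f\|=\|h\|$, and by density $M_\psi(f)=M_\psi(h)$ for every unit $\psi$. Taking $\psi=f/\|f\|$ gives $\sup_\gamma\langle h,V_\gamma f\rangle=\|f\|^2$.

The coefficient $\langle h,V_\gamma f\rangle$ tends to $0$ when the scale of $\gamma$ tends to $0$ or $\infty$. It also does when the scale stays in a compact subset of $(0,\infty)$ and the translation tends to infinity. This is clear for bounded compactly supported functions, and follows by density in general. The supremum is therefore attained at some $\gamma\in\Gamma$, and $h=V_\gamma f$. $\square$

The bound (12) has the form of Theorem 7 in [13], with no logarithm, Hessian or depth factor, and it allows dilations. The representation is not a scattering network, however, and its injectivity is only qualitative. Theorems 1 and 2 give the classification.

**Corollary 3** *For a closed subgroup $G$ of $GL(\mathbb{R}^d)$, the following are equivalent.*

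1. *$G$ is conjugate to a group of similarities.*
2. *Some weakly stable representation, invariant to $G$, separates two signals having the same histogram.*
3. *Some stable representation with values in a Hilbert space satisfies (12), and determines signals exactly up to $G$ and translations.*

*Proof:* Theorem 1 shows that 2 implies 1, and Theorem 2 that 1 implies 3. To derive 2 from 3, take the indicator functions of a cube and of two separated cubes having the same total volume. $\square$

## 4 Approximate Invariance

Exact invariance is rarely needed in applications, so one may try to escape Theorem 1 by tolerating a small error. This section computes what such a tolerance gains.

We say that $\Phi$ has *sensitivity* $\eta$ if for all $\beta\in SL(\mathbb{R}^d)$ and all $f$

$$\|\Phi(L_\beta f)-\Phi(f)\|\le\eta\,\|f\|\,\log\kappa(\beta). \tag{15}$$

The logarithm is the natural scale, because errors add when matrices are multiplied.

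An *$N$-image* is a function supported in $[0,N)^d$ and constant on each unit cube, or pixel. Let $\Delta(N,K,\eta)$ be the supremum of $\|\Phi(f)-\Phi(h)\|/\|f\|$ over all $K$-stable $\Phi$ of sensitivity $\eta$ with values in a normed space, and all non-zero $N$-images $f$ and $h$ which differ by a permutation of pixels.

**Theorem 3** *There are $c,C>0$, depending only on $d$, such that for $N\ge3$, $K\ge1$ and $0<\eta\le1/2$*

$$c\,\min\Big(1,\eta\log\frac{KN}{\eta}\Big)\le\Delta(N,K,\eta)\le C\,\min\Big(1,\eta\log\frac{KN}{\eta}\Big). \tag{16}$$

*The lower bound is reached with a real valued $\Phi$. The upper bound still holds, with $C$ depending also on $m$, if $|\nabla\tau|_\infty$ is replaced by $\|\tau\|_{C^m}$ in (2) and if (15) is only required for positive diagonal matrices.*

*Proof:* The bound $\Delta\le2$ follows from (1). By Lemma 2, $h$ is obtained from $f$ by $d+3$ step shears with $|\varphi|\le N^d$. All intermediate functions are constant on unit cubes and have norm $\|f\|$. It thus suffices to bound the effect of one such shear $\sigma$ on one such function, which we again write $f$.

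Take $\delta=\eta^2$. The set $B_\delta$ occupies a fraction at most $2d\delta$ of each unit cube, so (11) gives

$$\|f\circ\sigma_\delta-f\circ\sigma\|\le C\eta\,\|f\|.$$

The derivatives of order $k$ of the mollified $\varphi$ are bounded by $C_kN^d\delta^{-k}$. Apply (10) to $\sigma_\delta$ with $t=C'KN^d/\delta$ and $C'\ge1$. Since $t\delta\ge1$ and $d\ge2$, for $C'$ large enough

$$\|\tau_t\|_{C^m}\le\sum_{k=0}^mC_k\,N^d\,t^{1-d}\,(t\delta)^{-k}\le\frac{\eta^2}{K}.$$

Since $\kappa(a_t)=t^d$, two applications of (15) and one of (2) give

$$\|\Phi(f\circ\sigma_\delta)-\Phi(f)\|\le\big(2d\,\eta\log t+\eta^2\big)\,\|f\|.$$

Together with (1), this proves the upper bound. The lower bound is proved in Appendix D. $\square$

Suppose that a representation separates some image from a shuffle of its pixels by $\Delta\|f\|$. The theorem shows that

$$KN\ge\eta\,\exp\big(\Delta/(C\eta)\big).$$

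At a fixed resolution, affine invariance has an exponential cost in deformation stability. The upper bound uses condition numbers which are only polynomial in $KN/\eta$.

## 5 Stationary Processes

Textures are modeled by stationary processes, and their representations depend on the law of the process, as expected scattering coefficients do. The routing of Lemma 2 does not apply as it stands. It uses empty space around the image, and a shear moves a whole line of a texture at once. We replace it by a sorting procedure, in which small deformations decide locally whether two pixels are exchanged.

Processes are random elements of $\mathbf{L}^2_{\rm loc}(\mathbb{R}^d)$ with a translation invariant law and $E\{|F|^2\}<\infty$. Let $\Phi$ map the laws of all such processes to a metric space. We say that $\Phi$ is *weakly stable* if three conditions hold. First, for jointly stationary $F$ and $F'$,

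$$\operatorname{dist}\big(\Phi(F),\Phi(F')\big)\le E\{|F-F'|^2\}^{1/2}. \tag{17}$$

Next, for some $m\ge1$ and every $\rho$, uniformly over $E\{|F|^2\}\le\rho^2$,

$$\operatorname{dist}\big(\Phi(F\circ\beta),\Phi(F)\big)\to0\quad\text{as }\beta\to\mathbf{1}\text{ in }SL(\mathbb{R}^d), \tag{18}$$

$$\operatorname{dist}\big(\Phi(D_\tau F),\Phi(F)\big)\to0\quad\text{as }\operatorname{ess\,sup}\|\tau\|_{C^m}\to0. \tag{19}$$

In (19), $\tau$ is any smooth random field which is jointly stationary with $F$. The scattering bound for processes in [13] is stated for $\tau$ independent of $F$. Our proof uses dependent deformations, and we do not know whether independent ones suffice.

Let $\mu_F^P$ be the distribution of the values of a realization of $F$ over $[0,P)^d$. By the ergodic theorem [11], it converges almost surely as $P\to\infty$ to a random probability measure $\nu_F$, which we call the histogram of $F$. If $F$ is ergodic, then $\nu_F$ is its one-point marginal law.

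**Theorem 4** *Let $\Phi$ be weakly stable on stationary processes. Suppose that $\Phi(F\circ\beta)=\Phi(F)$ for all $F$ and all $\beta$ in a group of unbounded distortion. Then $\Phi(F)$ depends only on the law of $\nu_F$. In particular, $\Phi$ takes the same value on any two ergodic processes having the same one-point marginal law.*

*Proof:* Apply Lemma 1 to the supremum of the left side of (18) over $E\{|F|^2\}\le\rho^2$. It shows that $\Phi$ is invariant to $SL(\mathbb{R}^d)$.

*Periodic rearrangements.* Fix $P>0$, and call *blocks* the translates of $[0,P)^d$ by $P\mathbb{Z}^d$. A process $X$ is *$P$-stationary* if its law is invariant to $P\mathbb{Z}^d$. We then write

$$\|X\|_P^2=P^{-d}\,E\int_{[0,P)^d}|X(x)|^2\,dx,$$

and we suppose that this is finite. If $U$ is independent of $X$ and uniform in $[0,P)^d$, then $X(\cdot+U)$ is stationary. We define $\Phi(X)$ to be its representation, which agrees with the previous definition when $X$ is stationary. Using the same $U$ for all processes involved, (17) and (19) extend to jointly $P$-stationary processes, with the norm $\|\cdot\|_P$.

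Let $\sigma$ be a shear (9) whose function $\varphi$ is smooth and $P$-periodic. Apply the identity (10) to $X(\cdot+U)$ and to $\varphi(\cdot+U^{(i)})$. The resulting field $\tau_t$ is jointly stationary with the process that it deforms, and $\|\tau_t\|_{C^m}\to0$ uniformly in $U$. Invariance to $a_t$ and (19) give $\Phi(X\circ\sigma)=\Phi(X)$. The bound (11) holds for $\|\cdot\|_P$, so this extends to periodic step shears. Appendix B proves the following lemma.

**Lemma 4** *Divide a block into $n^d$ equal cubes. Any permutation of these cubes by translations, repeated identically in all blocks, is a finite product of $P$-periodic step shears.*

Thus $\Phi$ is invariant to all such periodic permutations.

*Conditional exchanges.* Let $P=na$ with $n\ge2$, and suppose that $X$ is constant on the pixels of side $a$. Fix two pixel positions $Q$ and $Q'$ in a block, and write $u$ and $u'$ for the values of $X$ on them. Let $X'$ be obtained by exchanging these two values in the blocks where $u>u'$, and only there. We prove that $\Phi(X')=\Phi(X)$.

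Let $R=[0,2a)\times[0,a)^{d-1}$. Given $\epsilon>0$, choose a smooth $\theta$ with values in $[0,1]$, compactly supported in the interior of $R$, and equal to $1$ on a fraction at least $1-\epsilon$ of $R$. Let $w=a/q$ for a large integer $q$, and cut $R$ along the first axis into $2q$ slabs of width $w$.

The even slabs have the same total volume as $Q$, and the odd slabs the same as $Q'$. Hence some periodic permutation $\sigma$ of the cubes of side $w$ maps the even slabs onto $Q$ and the odd slabs onto $Q'$. Let $Y=X\circ\sigma$ and $Y'=X'\circ\sigma$. Then $\Phi(Y)=\Phi(X)$ and $\Phi(Y')=\Phi(X')$.

On the copy of $R$ in each block, $Y$ alternates between $u$ and $u'$. Exchanging the two values therefore amounts to a translation by $w$. Define

$$\tau(x)=w\,e_1\sum_b\theta(x-Pb),$$

where the sum runs over the blocks $b\in\mathbb{Z}^d$ in which $u>u'$. The pair $(Y,\tau)$ is $P$-stationary.

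Suppose that $w$ is smaller than the distance from the support of $\theta$ to the boundary of $R$. Then $D_\tau Y=Y'$, except on the parts of the selected copies of $R$ where $\theta\ne1$. On these parts they differ by at most $|u-u'|$. Hence

$$\|D_\tau Y-Y'\|_P\le C\sqrt{\epsilon}\,\|X\|_P.$$

As $q\to\infty$ with $\theta$ fixed, $\|\tau\|_{C^m}=O(w)$ tends to $0$. It follows from (17) and (19) that $\operatorname{dist}(\Phi(X),\Phi(X'))\le C\sqrt{\epsilon}\,\|X\|_P$. Since $\epsilon$ is arbitrary, $\Phi(X')=\Phi(X)$.

*Sorting.* Number the $n^d$ pixels of a block. A fixed finite sequence of conditional exchanges, such as a bubble sort, puts the values of every block in increasing order. The sorted process $X^s$ thus satisfies $\Phi(X^s)=\Phi(X)$.

Let $F$ be stationary, and let $X$ be obtained by averaging $F$ over each pixel. The error $\epsilon_F(a)=\|X-F\|_P$ does not depend on $n$, and it tends to $0$ with $a$. Let $Z$ be the periodic process whose value on the $k$-th pixel of each block is the average of the quantile function of $\nu_F$ over $[(k-1)n^{-d},kn^{-d}]$. The histogram $\nu_F$ is unchanged by translating $F$, so $(X^s,Z)$ is $P$-stationary.

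The Wasserstein distance $W_2$ on the line is the $\mathbf{L}^2[0,1]$ distance between quantile functions, and averaging is a contraction. Therefore

$$\|X^s-Z\|_P\le E\{W_2(\mu_X^P,\nu_F)^2\}^{1/2}\le\epsilon_F(a)+E\{W_2(\mu_F^P,\nu_F)^2\}^{1/2}.$$

The last term tends to $0$ as $n\to\infty$. Indeed, the ergodic theorem gives almost sure weak convergence of $\mu_F^P$, and convergence of its second moment both almost surely and in mean. We conclude that

$$\limsup_{n\to\infty}\operatorname{dist}\big(\Phi(F),\Phi(Z)\big)\le2\,\epsilon_F(a).$$

The law of $Z$ depends only on $a$, $n$ and the law of $\nu_F$. If $\nu_{F'}$ has the same law as $\nu_F$, then $\operatorname{dist}(\Phi(F),\Phi(F'))\le2\epsilon_F(a)+2\epsilon_{F'}(a)$ for every $a$. Letting $a\to0$ proves the theorem. $\square$

The hypothesis on the group cannot be removed. Let $\phi_s$ be the Gaussian density of standard deviation $s$, and let

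$$\Phi(F)=\sup_{s>0}E\{|F\star(\phi_s-\phi_{2s})|^2\}^{1/2}.$$

This functional is invariant to similarities. Its expression in terms of the power spectrum gives (17) and (18). Condition (19) follows from the pointwise bound (21) of Appendix D, because a change of variable over large cubes shows that a bounded jointly stationary deformation multiplies mean squares by $1+O(\operatorname{ess\,sup}|\nabla\tau|_\infty)$. Yet $\Phi$ separates two centered Gaussian processes of unit variance if one has a spectrum concentrated near a sphere and the other a spectrum spread evenly over many octaves.

## A Proof of Lemma 1

Let $Z$ be the group on which $\ell$ vanishes. Multiplying a matrix on either side by an element of $Z$ does not change $\ell$. Moreover, if $\beta_n\to\beta$ in $SL(\mathbb{R}^d)$ and $\ell(\beta_n)\to0$, then $\beta\in Z$, because $\ell(\beta)\le\ell(\beta_n)+\ell(\beta_n^{-1}\beta)$.

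Take $g_n\in Z$ with $\kappa(g_n)\to\infty$. Let $v_n$ and $w_n$ be orthonormal right singular vectors of $g_n$, for its smallest and largest singular values respectively. The matrix $u_n(t)=\mathbf{1}+t\,v_nw_n^T$ has determinant $1$, and

$$|g_nu_n(t)g_n^{-1}-\mathbf{1}|=|t|/\kappa(g_n).$$

Hence $\ell(u_n(t))\to0$. Along a subsequence, $v_n\to v$ and $w_n\to w$. It follows that $u(t)=\mathbf{1}+t\,vw^T$ belongs to $Z$ for all $t$.

Complete $(v,w)$ to an orthonormal basis, and let $E_{ij}$ be the matrix units in this basis. In the plane of $v$ and $w$,

$$\begin{pmatrix}1&1/\epsilon\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\epsilon&1\end{pmatrix}\begin{pmatrix}1&-1/(2\epsilon)\\0&1\end{pmatrix}=\begin{pmatrix}2&0\\\epsilon&1/2\end{pmatrix}.$$

The outer factors are in $Z$, and the middle one tends to $\mathbf{1}$ as $\epsilon\to0$. So $a=\operatorname{diag}(2,1/2,1,\dots,1)$ is in $Z$.

For $j\ne1$, conjugating $\mathbf{1}+tE_{1j}$ by $a^{-n}$, or $\mathbf{1}+tE_{j1}$ by $a^n$, gives matrices which tend to $\mathbf{1}$. These elementary matrices are thus in $Z$. Their commutators give all the other $\mathbf{1}+tE_{ij}$ with $i\ne j$, and elementary matrices generate $SL(\mathbb{R}^d)$. $\square$

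## B Proofs of Lemmas 2 and 4

Cubes are indexed by points $z\in\mathbb{Z}^d$. A step shear with integer values translates each line of cubes parallel to $e_i$ by an integer, which can be chosen freely for each line.

For Lemma 2, let $z\in\{0,\dots,N-1\}^d$ and $z'=\pi(z)$. The label $\lambda(z)=z_1+Nz_2+\dots+N^{d-1}z_d$ is injective, with values in $[0,N^d)$. We perform the moves

$$\begin{aligned}z&\to(\lambda(z),z_2,z_3,\dots,z_d)\to(\lambda(z),\lambda(z),z'_3,\dots,z'_d)\\&\to(\lambda(z'),\lambda(z),z'_3,\dots,z'_d)\to(\lambda(z'),z'_2,z'_3,\dots,z'_d)\to z'.\end{aligned}$$

The first move is a shear along $e_1$, and the last is its inverse. The second consists of $d-1$ shears, along $e_2,\dots,e_d$. The third and fourth are shears along $e_1$ and $e_2$. In each of these intermediate shears, a coordinate which does not move identifies the cube, so no line contains two of the cubes. We take $\varphi=0$ on the empty lines. There are $d+3$ shears, and all displacements are at most $N^d$. $\square$

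For Lemma 4, first divide each cube into $2^d$ smaller ones. We may then suppose that $n\ge2$ and that the permutation is even.

Fix $z$ and $i\ne j$. Let $A$ shift by $\pm e_i$ the lines parallel to $e_i$ which meet $z+n\mathbb{Z}^d$. Let $B$ shift by $\pm e_j$ the lines parallel to $e_j$ which meet this set. Both are periodic step shears, and their supports intersect exactly in $z+n\mathbb{Z}^d$. The commutator $ABA^{-1}B^{-1}$ is the 3-cycle

$$z\mapsto Az\mapsto Bz\mapsto z,$$

repeated periodically.

Any two adjacent cubes of a block belong to such a cycle contained in the block. A family of 3-cycles whose supports form a connected cover of a finite set generates its alternating group. This follows by induction, since the alternating group of a set of at least three points and a 3-cycle meeting this set generate the alternating group of the union. All even permutations of the block are thus obtained. $\square$

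## C Proof of Lemma 3

Let $\epsilon$ be the expression in parentheses in (14). Constants may depend on $\psi$. We may suppose that $|\nabla\tau|_\infty$ is smaller than such a constant, since otherwise (14) is trivial.

We show that for each $\gamma\in\Gamma$ there is $\gamma'\in\Gamma$ with

$$\|V_\sigma V_\gamma\psi-V_{\gamma'}\psi\|\le C\epsilon.$$

Since $V_\sigma$ is unitary, this gives $M_\psi(V_\sigma f)\ge M_\psi(f)-C\epsilon\|f\|$. The opposite inequality follows by applying the same result to $\sigma^{-1}$, whose displacement has gradient $-\nabla\tau\circ\sigma^{-1}+O(|\nabla\tau|_\infty^2)$.

Write $\gamma\circ\sigma=\tilde\sigma\circ\gamma_1$, where $\gamma_1\in\Gamma$ has the same linear part $\beta$ as $\gamma$ and $\tilde\sigma(0)=0$. The displacement of $\tilde\sigma$ has gradient $\beta\,\nabla\tau\,\beta^{-1}$, evaluated at $\gamma_1^{-1}(x)$. Conjugation by $\beta$ preserves matrix norms and $\mathcal{G}$, so $\epsilon$ is unchanged. Since $V_\sigma V_\gamma=V_{\gamma_1}V_{\tilde\sigma}$, we may suppose that $\gamma$ is the identity and that $\tau(0)=0$.

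Let $S$ be the orthogonal projection on symmetric matrices of zero trace. It vanishes on $\mathcal{G}$, so $|S\nabla\tau|_\infty\le\epsilon$. We use a Korn inequality which is classical in quasiconformal analysis, see [18]. For any ball $B$, if $A_0$ is the mean of $\nabla\tau$ on $B$, then

$$\Big(\frac1{|B|}\int_B|\nabla\tau-A_0|^2\Big)^{1/2}\le C\,|S\nabla\tau|_\infty. \tag{20}$$

Here is a proof. For $\omega\ne0$, the map $v\mapsto S(v\omega^T)$ is injective, because the symmetric part of $v\omega^T$ has two eigenvalues which differ by $|v||\omega|$. If $\tau$ has compact support, then $\nabla\tau$ is therefore computed from $S\nabla\tau$ by a Fourier multiplier which is homogeneous of degree $0$ and smooth away from the origin. Such operators are bounded from $\mathbf{L}^\infty$ to BMO [21, Chapter IV], which gives (20).

In general, apply this to $\chi_r\tau$, where $\chi_r$ takes values in $[0,1]$, equals $1$ for $|x|\le r$, vanishes for $|x|\ge r^2$, and satisfies $|\nabla\chi_r(x)|\le C/(|x|\log r)$. Since $|\tau(x)|\le|\nabla\tau|_\infty|x|$, the cutoff increases $|S\nabla\tau|_\infty$ by at most $C|\nabla\tau|_\infty/\log r$. Letting $r\to\infty$ proves (20).

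Let $B$ be a ball centered at $0$ such that $\psi$ is supported in $B/2$, and let $A$ be the projection of $A_0$ on $\mathcal{G}$. Then $|A-A_0|\le\epsilon$. Let $c$ be the mean of $\tau(x)-Ax$ on $B$. By (20) and the Poincaré inequality,

$$\|\nabla\tau-A\|_{\mathbf{L}^2(B)}+\|\tau-Ax-c\|_{\mathbf{L}^2(B)}\le C\epsilon.$$

We also have $|A|+|c|\le C|\nabla\tau|_\infty$.

Define $\gamma'(x)=e^{-A}x-c$, which belongs to $\Gamma$. Since $e^{-A}=\mathbf{1}-A+O(|\nabla\tau|_\infty^2)$, both $\sigma-\gamma'$ and its gradient have norm at most $C\epsilon$ in $\mathbf{L}^2(B)$. The functions $V_\sigma\psi$ and $V_{\gamma'}\psi$ are supported in $B$, and

$$|V_\sigma\psi-V_{\gamma'}\psi|\le C\big(|\sigma-\gamma'|+|\nabla\sigma-\nabla\gamma'|\big)$$

pointwise. Integrating the square of this inequality ends the proof. $\square$

## D Proof of the Lower Bound in (16)

We construct two real valued functionals, one for the term $\log(K/\eta)$ and one for the term $\log N$. Constants depend only on $d$. It suffices to obtain (1), (2) and (15) up to constant factors, since the functionals can then be multiplied by a small constant.

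*Search over bounded distortions.* The first functional is a penalized version of the simulation of viewpoints used in [16]. Let

$$E=[0,2)\times[0,1)^{d-1}\quad\text{and}\quad E'=\big([0,1)\cup[2,3)\big)\times[0,1)^{d-1}.$$

The $N$-images $f_0=\mathbf{1}_E$ and $h_0=\mathbf{1}_{E'}$ differ by a permutation of pixels. Fix a smooth compactly supported $\psi$ with $\|\psi\|=1$ and $\|\psi-f_0/\sqrt2\|\le1/16$. Let $M$ be the functional (13) for the translation group. It satisfies $0\le M(f)\le\|f\|$, and it is $C$-stable by Lemma 3. Define

$$\Phi_1(f)=\sup_{\beta\in SL(\mathbb{R}^d)}\Big(\lambda\,M(L_\beta f)-\eta\,\|f\|\log\kappa(\beta)\Big),\qquad\lambda=\min\Big(1,\frac\eta2\log\frac K\eta\Big).$$

Since $\kappa$ is submultiplicative and $\kappa(\beta^{-1})=\kappa(\beta)$, $\Phi_1$ has sensitivity $\eta$. Comparing with $\beta=\mathbf{1}$ shows that the supremum can be restricted to $\log\kappa(\beta)\le\lambda/\eta$. So $\Phi_1$ is $2\lambda$-Lipschitz.

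We have $L_\beta D_\tau=D_{\tau'}L_\beta$ with $|\nabla\tau'|_\infty\le\kappa(\beta)|\nabla\tau|_\infty$. Hence

$$|M(L_\beta D_\tau f)-M(L_\beta f)|\le C\kappa(\beta)\,|\nabla\tau|_\infty\,\|f\|.$$

This follows from the stability of $M$ if $\kappa(\beta)|\nabla\tau|_\infty\le1/2$, and from $\|D_\tau f\|\le C\|f\|$ otherwise. Also $\|D_\tau f\|=(1+O(|\nabla\tau|_\infty))\|f\|$. Thus $\Phi_1$ satisfies (2) with a constant

$$C\lambda e^{\lambda/\eta}\le C\,\frac\eta2\,\sqrt{K/\eta}\,\log(K/\eta)\le CK.$$

Any convex set $\Pi$ of volume $2$ satisfies $|\Pi\cap E'|\le3/2$. Indeed, let $\alpha$ be the measure of the set of $y\in[0,1)^{d-1}$ for which the line $\mathbb{R}\times\{y\}$ meets $\Pi$ in both cubes of $E'$. Convexity gives $|\Pi\setminus E'|\ge\alpha$, and the other lines give $|E'\setminus\Pi|\ge1-\alpha$. These two measures are equal, so they are at least $1/2$.

It follows that $M(L_\beta h_0)\le(3/4+1/16)\|h_0\|$ for all $\beta\in SL(\mathbb{R}^d)$, whereas $M(f_0)\ge(15/16)\|f_0\|$. Hence

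$$\Phi_1(f_0)-\Phi_1(h_0)\ge\lambda\,\|f_0\|/8.$$

*Average over scales.* The second functional measures a logarithmic mixing scale, in the spirit of [4]. Let $A_f(s)=\|f\star\phi_s\|$, where $\phi_s$ is the Gaussian density of standard deviation $s$. Define

$$\Phi_2(f)=\eta\int_1^RA_f(s)\,\frac{ds}s,\qquad\log R=\min\Big(\frac1\eta,\frac{\log N}4\Big).$$

It satisfies (1) because $\eta\log R\le1$.

If $\beta\in SL(\mathbb{R}^d)$ has condition number $\kappa$, then the Plancherel formula gives $A_f(\kappa s)\le A_{L_\beta f}(s)\le A_f(s/\kappa)$. Since $0\le A_f\le\|f\|$, shifting $\log s$ by $\pm\log\kappa$ changes the integral by at most $\|f\|\log\kappa$. So $\Phi_2$ has sensitivity $\eta$.

For $\sigma(x)=x-\tau(x)$, a change of variable shows that $(D_\tau f)\star\phi_s-D_\tau(f\star\phi_s)$ is the integral of $D_\tau f(u)$ against the kernel

$$\phi_s(x-u)-\det\nabla\sigma(u)\,\phi_s\big(\sigma(x)-\sigma(u)\big).$$

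We have $|\tau(x)-\tau(u)|\le|\nabla\tau|_\infty|x-u|\le|x-u|/2$. The mean value theorem then gives, as in the commutator estimates of [13],

$$|(D_\tau f)\star\phi_s-D_\tau(f\star\phi_s)|\le C\,|\nabla\tau|_\infty\,|D_\tau f|\star\phi_{3s}. \tag{21}$$

Each $A_f(s)$ therefore satisfies (2) with a constant $C$, and so does $\Phi_2$.

Let $n=\lfloor\sqrt N\rfloor$. Let $f_1$ be the indicator function of $[0,n)^d$, and let $h_1$ be the indicator function of the pixels located at $nz$ for $z\in\{0,\dots,n-1\}^d$. These $N$-images differ by a permutation. For $N$ large and $1\le s\le N^{1/4}$,

$$A_{f_1}(s)\ge\|f_1\|/2\quad\text{and}\quad A_{h_1}(s)^2\le\|h_1\star\phi_s\|_\infty\,\|h_1\|_1\le Cs^{-d}\,\|h_1\|^2.$$

Hence there is $C_0$ such that, if $\log R\ge C_0$,

$$\Phi_2(f_1)-\Phi_2(h_1)\ge\tfrac14\,\eta\log R\,\|f_1\|.$$

If $\log R<C_0$, then $\eta\log R\le C\lambda$, because $K/\eta\ge2$. In both cases, one of the two functionals gives $\Delta\ge c\,(\lambda+\eta\log R)$. Since

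$$\min\big(1,\eta\log(KN/\eta)\big)\le2\lambda+4\,\eta\log R,$$

this proves the lower bound. $\square$
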